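# Computing Helly Centers Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

A Helly center of a convex body in $\Re^n$ divides every chord through it in a ratio of at most $n$. We show that an exact Helly center of any convex body can be found by maximizing $O(n^3\log n)$ linear functions over the body. With randomization, $O(n^2\log n)$ suffice in expectation. We assume exact maximizers and exact arithmetic, and the bounds depend only on $n$. It follows that a Helly center of the convex hull of given rational points can be computed in strongly polynomial time. For polytopes given by inequalities, this is possible if and only if linear programming is strongly polynomial. For any ratio strictly between $1$ and $n$, no deterministic algorithm with a bounded number of maximizations exists, even when a point with that ratio is known to exist.

## 1 Introduction

Minkowski and Radon proved that the centroid of a convex body in $\Re^n$ cuts each chord through it into two parts, neither more than $n$ times as long as the other (see Grünbaum [9]). Barnes and Moretti [2] called any point with this property a Helly center, or H center. They proved that the center of the smallest circumscribed ellipsoid is one, and they used H centers to solve linear programs. Since most bodies have many H centers, they expected that one should be easy to compute, but they had no efficient method.

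The classical H centers are hard to obtain. Computing the centroid of a polytope is #P-hard [13], and the center of the smallest ellipsoid can be irrational. Belloni and Freund [3] and Brandenberg and König [5] find the point with the best ratio by linear programming. Their methods need a list of the facets or vertices, and they are only known to be weakly polynomial.

Approximations are easier. Lenstra [11] rounded a polytope by exchanging the vertices of an inscribed simplex. In the version of Awerbuch and Kleinberg [1], this takes $O(\varepsilon^{-1}n^2\log n)$ linear maximizations, and the centroid of the final simplex has ratio at most $n+\varepsilon(n+1)$. Khachiyan's algorithm [10] gives the ratio $(1+\varepsilon)n$ for the convex hull of given points. No choice of $\varepsilon>0$ turns these bounds into the ratio $n$. A simplex has just one H center, and a body close to a simplex has an arbitrarily small set of them.

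This leads us to reverse the question of [2] and ask how many linear programs it takes to find an H center. It is not clear in advance that any finite number will do. We show that $O(n^2\log n)$ suffice in expectation for every convex body, which is the order needed in [1] for a fixed $\varepsilon$. A deterministic version uses $O(n^3\log n)$. We then derive the consequences for strongly polynomial algorithms, and we show that no such bound holds for ratios strictly between $1$ and $n$.

We start from the construction of Betke and Henk [4] and use Fedorov's exchange method for optimal designs [7]. Lemma 2.2(a) is the standard estimate for that method, as in [12]. It is also known that a body whose best ratio is nearly $n$ must be close to a simplex [14]. We do not use this theorem, but it suggests our plan. The new steps are an explicit correction which cancels the error of an approximate center, and a closed formula for an H center of a body close to a simplex.

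## 2 Finding a Helly Center of a Convex Body

Let $C$ be a convex body in $\Re^n$. A point $\xi\in C$ is an *$s$-center* if

$$\xi-\frac1s(x-\xi)\in C\qquad\text{for all }x\in C. \tag{1}$$

This says that $\xi$ divides each chord through it in a ratio of at most $s$. The H centers are the $n$-centers.

We have access to $C$ only through *calls*. A call submits a linear function and receives a point of $C$ which maximizes it. Ties are broken by an arbitrary fixed rule.

**Theorem 2.1** *For $n\ge2$, there is a deterministic algorithm which finds an H center of any convex body in $\Re^n$ with $O(n^3\log n)$ calls and polynomially many rational operations and comparisons. A randomized version always returns an H center and makes $O(n^2\log n)$ calls in expectation.*

The proof occupies Sections 2.1 and 2.2. The absolute constants are large, and we have not tried to reduce them.

Put $N=n+1$. We place $C$ in the hyperplane $m(x)=1$ of $\Re^N$, where the *mass* $m(x)$ is the last coordinate of $x$. We write $x\preceq y$ if $y-x$ is a nonnegative multiple of a point of $C$. Since $C$ is convex, such inequalities can be added and chained. A vector $b$ *dominates* $C$ if $x\preceq b$ for every $x\in C$.

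**Lemma 2.1** *If $b$ dominates $C$ and $m(b)\le N$, then $\xi=b/m(b)$ is an H center.*

Proof :
Let $s=m(b)-1$. For every $x\in C$ we have $b-x\in sC$, and $s>0$ because $C$ has more than one point. Thus $\xi=(x+(b-x))/(s+1)$ lies in $C$, and so does $\xi-(x-\xi)/s=(b-x)/s$. Since $s\le n$, convexity gives (1) with $n$ in place of $s$. □

### 2.1 Bodies Close to a Simplex

Suppose that $u_1,\dots,u_N\in C$ form a basis of $\Re^N$. The coordinates of a point of $C$ in this basis are its barycentric coordinates, and they sum to $1$. The minimum of each coordinate over $C$ is at most $0$. It measures how far $C$ extends beyond one facet of the simplex. When these minima are small, $3N$ calls give an H center.

**Theorem 2.2** *Let $u_1,\dots,u_N\in C$ be a basis with coordinate functions $\mu_1,\dots,\mu_N$. Put $c_i=-\min_C\mu_i$ and assume that $\sum_i c_i\le 1/16$. Let $z_i$ maximize $\mu_i$ over $C$. Then $z_1,\dots,z_N$ is a basis. If $\lambda_1,\dots,\lambda_N$ are its coordinate functions, the vector*

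$$b=\sum_{i=1}^N\Big(\max_C\lambda_i+\frac13\min_C\lambda_i\Big)z_i \tag{2}$$

*dominates $C$ and has mass at most $N$.*

Proof :
Let $\gamma=\sum_i c_i$, and write the matrix $(\mu_i(z_j))$ as $I+Z$. Each column of $Z$ sums to zero, $Z_{jj}\ge0$, and $Z_{ij}\ge-c_i$. The positive entries of a column therefore sum to at most $\gamma$, and each column has $\ell_1$ norm at most $1/8$. Hence $I+Z$ is invertible, the $z_i$ form a basis, and $\mu(x)=(I+Z)\lambda(x)$.

For $x\in C$ we have $\|\mu(x)\|_1\le1+2\gamma\le9/8$, and so $\|\lambda(x)\|_1\le9/7$. Thus the positive entries of $\lambda(x)$ sum to at most $8/7$, and the negative entries to at least $-1/7$. Put

$$h_i=\max_C\lambda_i\ge1,\qquad d_i=-\min_C\lambda_i\in[0,\tfrac17],\qquad D=\sum_i d_i .$$

We first prove domination. Fix $x\in C$ and let $\lambda_i(x)$ be its largest coordinate. All the others are at most $4/7$, so

$$\frac37\sum_{j\ne i}z_j\preceq\sum_jh_jz_j-x. \tag{3}$$

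If $w\in C$ minimizes $\lambda_i$, then

$$d_iz_i=-w+\sum_{j\ne i}\lambda_j(w)z_j\preceq\frac87\sum_{j\ne i}z_j .$$

Adding the terms $d_jz_j$ with $j\neq i$ gives $\sum_jd_jz_j\preceq\frac97\sum_{j\ne i}z_j$. Together with (3), this shows that $x\preceq b$.

Now we bound the mass. Let $x_i$ maximize $\lambda_i$ over $C$, and let $I+Y$ be the matrix whose $i$th column is $\lambda(x_i)$. Then $Y_{ii}=h_i-1$ and $Y_{ji}\ge-d_j$. The positive entries in each column of $Y$ sum to at most $D$. Since $z_i$ maximizes $\mu_i$,

$$0\ge\mu_i(x_i)-\mu_i(z_i)=Y_{ii}+\sum_jZ_{ij}Y_{ji}.$$

A product is negative only when its factors have opposite signs. Writing $t^+=\max(t,0)$, we obtain

$$h_i-1\le\sum_j\big(c_iY_{ji}^++Z_{ij}^+d_j\big).$$

Summing over $i$ gives $\sum_i(h_i-1)\le2\gamma D\le D/8$. Therefore $m(b)\le N+D/8-D/3\le N$. □

Both the error and the correction in this proof are bounded in terms of $D$. This is why the number of calls does not grow as the set of H centers shrinks.

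### 2.2 General Convex Bodies

We fix the constants

$$\rho=\frac1{100},\qquad\theta=\frac{\rho^2}{16},\qquad\kappa=\frac4\theta,\qquad\tau=\frac1{1+\kappa^2},$$

and we put $M=\kappa N$. Note that $\kappa$ is an integer.

#### 2.2.1 Lists and Exchanges

The algorithm maintains a list $v_1,\dots,v_M$ of points of $C$ which spans $\Re^N$. Repetitions are allowed. The list defines

$$A=\frac1\kappa\sum_jv_jv_j^t,\qquad\langle x,y\rangle=x^tA^{-1}y,\qquad\|x\|^2=\langle x,x\rangle .$$

In Section 2.2, norms of vectors and operators on $\Re^N$ refer to this inner product. We have

$$x=\frac1\kappa\sum_j\langle v_j,x\rangle v_j\qquad\text{for all }x\in\Re^N. \tag{4}$$

It follows that $\|v_j\|^2\le\kappa$. Taking traces shows that the average of the numbers $\|v_j\|^2$ is $1$.

The first list is built as in [4]. For $k=1,\dots,N$, choose a nonzero linear function $\ell_k$ which vanishes at $u_1,\dots,u_{k-1}$. Two calls give a point $u_k$ maximizing $|\ell_k|$ over $C$. Scale $\ell_k$ so that $\ell_k(u_k)=1$. The list consists of $\kappa$ copies of each $u_k$.

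Let $L$ be the matrix with rows $\ell_k$. The matrix $(\ell_k(u_i))$ is triangular with unit diagonal, so the first list has $\det(LAL^t)=1$. For any list, the diagonal entries of $LAL^t$ are at most $N$. By Hadamard's inequality,

$$\ln\det A\ \text{ can exceed its initial value by at most }\ N\ln N. \tag{5}$$

Let $x_j$ be the point returned when we maximize $\langle v_j,\cdot\rangle$, and put

$$h_j=\langle v_j,x_j\rangle,\qquad e_j=h_j-\|v_j\|^2\ge0,\qquad E=\frac1\kappa\sum_je_j,\qquad b_0=\frac1\kappa\sum_jh_jv_j .$$

By (4),

$$b_0-x=\frac1\kappa\sum_jg_j(x)v_j,\qquad\text{where }g_j(x)=h_j-\langle v_j,x\rangle . \tag{6}$$

Each $g_j$ is nonnegative on $C$. Thus $b_0$ dominates $C$, and its mass is $N+E$. Our task is to remove the excess $E$.

Call a point $x\in C$ *long* if $\|x\|^2\ge\min_j\|v_j\|^2+\theta$. A *coarse move* replaces a shortest member of the list by a long point. The *fine move at $j$* replaces $v_j$ by $x_j$.

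**Lemma 2.2** *(a) A coarse move multiplies $\det A$ by at least $1+2/\kappa^2$.*

*(b) The fine move at $j$ multiplies $\det A$ by at least $1+2e_j/\kappa$.*

Proof :
Let $a=\|v_j\|^2$. Replacing $v_j$ by $x$ multiplies $\det A$ by

$$\Big(1-\frac a\kappa\Big)\Big(1+\frac{\|x\|^2}\kappa\Big)+\frac{\langle v_j,x\rangle^2}{\kappa^2}.$$

In a coarse move $a\le1$, and this is at least $1+\theta/\kappa-a(a+\theta)/\kappa^2\ge1+2/\kappa^2$. In a fine move $\langle v_j,x\rangle=a+e_j$. Hence $\|x\|^2\ge a+2e_j$ and $\langle v_j,x\rangle^2\ge a^2+2ae_j$, and substitution gives (b). □

#### 2.2.2 A List Yields a Correction or a Simplex

In this section we assume that none of the points $v_j$, $x_j$ is long. Then

$$1-\theta\le\|v_j\|^2\le1+\theta,\qquad0\le h_j\le2,$$

and every point of $C$ which is not long has $\|x\|^2\le1+\theta$.

Say that the index $j$ is *tight at* $x\in C$ if $g_j(x)<\theta$. The indices which are not tight leave room in (6) to subtract something from $b_0$. One call can show that two indices are never tight together.

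**Lemma 2.3** *Suppose that $\|v_i-v_j\|>\rho$, and that the point $y$ returned for $\langle v_i+v_j,\cdot\rangle$ is not long. Then there is no point of $C$ at which both $i$ and $j$ are tight.*

Proof :
For $x\in C$ we have $\langle v_i+v_j,x\rangle\le\langle v_i+v_j,y\rangle\le\|y\|^2+\frac14\|v_i+v_j\|^2$. By the parallelogram law,

$$g_i(x)+g_j(x)\ge\frac{\|v_i\|^2+\|v_j\|^2}2+\frac{\|v_i-v_j\|^2}4-\|y\|^2\ge(1-\theta)+4\theta-(1+\theta)=2\theta .$$

□

**Theorem 2.3** *With $O(n)$ further calls we either find a long point, or we construct vectors $q_1,\dots,q_r$ of nonnegative mass, where $r\le M$. Each $q_k$ comes with a test consisting of $O(n)$ more calls. Say that $q_k$ passes if no call in its test returns a long point. Then:*

*(a) The vector $b_0-\tau\sum_{q_k\text{ passes}}q_k$ dominates $C$.*

*(b) If $\sum_{k=1}^rm(q_k)\le1/100$, the construction also gives a basis satisfying the hypothesis of Theorem 2.2.*

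Proof :
For a set $J$ of indices, let $J^c$ be its complement and put

$$\sigma(J)=\sum_{j\in J}v_j,\qquad T_Jx=\frac1\kappa\sum_{j\in J}\langle v_j,x\rangle v_j .$$

By (4), $T_J+T_{J^c}=I$. Let $F(x)$ be the set of indices which are not tight at $x$. We will attach disjoint index sets $J_k$ to the vectors $q_k$ so that the following hold.

- (i) $q_k\preceq2\sigma(J_k)$.
- (ii) If $q_k$ passes and an index of $J_k$ is tight at $x\in C$, then no index of any other $J_l$ is tight at $x$, and $q_k\preceq(b_0-x)+2\sigma(F(x))$.

These properties imply (a). Indeed, fix $x\in C$. By (i), the passing vectors whose sets contain no tight index have sum $\preceq2\sigma(F(x))$. By (ii), there is at most one other passing vector. Moreover (6) gives $\sigma(F(x))\preceq(\kappa/\theta)(b_0-x)$. Hence

$$\sum_{q_k\text{ passes}}q_k\preceq(b_0-x)+4\sigma(F(x))\preceq(1+\kappa^2)(b_0-x),$$

which is (a).

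Let $B_i=\{j:\|v_j-v_i\|\le\rho\}$. There are two cases.

*Case 1: some $B_i$ has at most $3\kappa/4$ elements.*

Take $r=1$, $J_1=\{i\}$ and $q_1=v_i$. The test maximizes $\langle v_i+v_j,\cdot\rangle$ for each $j\notin B_i$. Property (i) is clear, and (b) is vacuous because $m(q_1)=1$.

The operator $T_{B_i}$ is positive semidefinite with trace at most $4/5$. Thus $y=(I-T_{B_i})^{-1}v_i$ has norm at most $5\|v_i\|$, and

$$v_i=\frac1\kappa\sum_{j\notin B_i}\langle v_j,y\rangle v_j\preceq\sigma(B_i^c).$$

If $q_1$ passes and $i$ is tight at $x$, then $B_i^c\subset F(x)$ by Lemma 2.3. This proves (ii).

*Case 2: every $B_i$ has more than $3\kappa/4$ elements.*

We first divide the list into clusters. By (4), $\sum_j\langle v_j,v_i\rangle^2=\kappa\|v_i\|^2$. If $\|v_j-v_i\|\le5\rho$, then $\langle v_j,v_i\rangle\ge0.94\|v_i\|$. So at most $5\kappa/4$ members of the list lie within $5\rho$ of $v_i$. Consequently, if $\|v_i-v_j\|\le4\rho$, then $B_i$ meets $B_j$, and in fact $\|v_i-v_j\|\le2\rho$.

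The relation $\|v_i-v_j\|\le2\rho$ is therefore an equivalence relation. Let $J_1,\dots,J_r$ be its classes. Each has between $3\kappa/4$ and $5\kappa/4$ elements. Choose a member $u_k$ of the list from each class.

Fix a class and drop the subscript $k$. The self-adjoint operator $R=T_{J^c}+\langle u,\cdot\rangle u$ satisfies

$$\|R-I\|\le\Big|1-\frac{|J|}\kappa\Big|\,\|u\|^2+\frac1\kappa\sum_{j\in J}\|v_j-u\|\,\big(\|v_j\|+\|u\|\big)\le\frac13 .$$

Define the linear functions $\psi(x)=\langle u,R^{-1}x\rangle$ and $\alpha_j(x)=\langle v_j,R^{-1}x\rangle$. The identity $x=RR^{-1}x$ reads

$$x=\psi(x)u+\frac1\kappa\sum_{j\notin J}\alpha_j(x)v_j. \tag{7}$$

We have $\psi(u)\ge1/2$. At every point of $C$ which is not long, $|\psi|\le2$ and $|\alpha_j|\le2$.

Two calls give a maximizer $p$ and a minimizer $w$ of $\psi$. If either is long we are done, so assume that neither is. Then $|\psi|\le2$ on $C$. Put

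$$\delta=\max\Big\{0,\ -\psi(w),\ \max_{j\notin J}\psi(v_j)\Big\}\le2,\qquad q'=\delta u,\qquad q''=\frac1\kappa\sum_{j\in J}h_jv_j-p .$$

Let $q$ be whichever of $q'$ and $q''$ has the larger mass. Both satisfy (i). The test for $q$ maximizes $\langle v_i+v_j,\cdot\rangle$ for all $i\in J$ and $j\notin J$, and it maximizes $\alpha_j$ for all $j\notin J$. Since $|J|\le5\kappa/4$, it uses $O(n)$ calls.

To prove (ii), suppose that $q$ passes and that an index of $J$ is tight at $x$. Lemma 2.3 gives $J^c\subset F(x)$. It remains to bound $q'$ and $q''$.

If $\delta=-\psi(w)$, then (7) at $w$ gives $q'\preceq\sigma(J^c)$. If $\delta=\psi(v_j)$ with $j\notin J$, then (7) at $v_j$ gives $q'\preceq v_j+\sigma(J^c)$. So in all cases $q'\preceq2\sigma(J^c)$.

For $q''$, let $\beta=\psi(x)/\psi(p)$, which lies in $[-4,1]$. The test shows that $\alpha_j(x)\le2$ for $j\notin J$. By (7),

$$x-\beta p=\frac1\kappa\sum_{j\notin J}\big(\alpha_j(x)-\beta\alpha_j(p)\big)v_j\preceq\frac{10}\kappa\sigma(J^c).$$

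Thus $x\preceq p+\sigma(J^c)$, and so $q''\preceq b_0-p\preceq(b_0-x)+\sigma(J^c)$. This proves (ii).

Finally we prove (b), restoring the subscripts. Assume that $\sum_km(q_k)\le1/100$. Then

$$\sum_k\delta_k\le\frac1{100}\qquad\text{and}\qquad N+E-r=\sum_km(q_k'')\le\frac1{100}.$$

The second inequality shows that $r\ge N$. By construction, $\psi_k\ge-\delta_k$ on $C$, and $|\psi_k(u_l)|\le\delta_k$ for $l\ne k$. If $\sum_l\mu_lu_l=0$, applying $\psi_k$ gives $|\mu_k|\le2\delta_k\|\mu\|_1$. Summing over $k$ forces $\mu=0$. Hence $r=N$ and the $u_k$ form a basis.

Now let $x=\sum_l\mu_lu_l$ be a point of $C$. From $\psi_k(x)\ge-\delta_k$ we obtain

$$-\mu_k\le2\delta_k\big(1+\|\mu\|_1\big). \tag{8}$$

Since the $\mu_k$ sum to $1$, this gives $\|\mu\|_1\le1+\frac4{100}(1+\|\mu\|_1)$, and so $\|\mu\|_1\le2$. Then (8) gives $-\mu_k\le6\delta_k$ for every $x\in C$. The numbers $c_k$ of Theorem 2.2 therefore sum to at most $6/100<1/16$. □

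#### 2.2.3 The Algorithm

An *inspection* of the current list consists of the following steps.

1. Compute all the $x_j$. If $E>\tau/200$, make the fine move with the largest $e_j$ and end the inspection.
2. If some $v_j$ or $x_j$ is long, or if the construction of Theorem 2.3 finds a long point, make a coarse move and end the inspection. Otherwise put $S=\sum_km(q_k)$.
3. If $S\le1/100$, compute $b$ from (2), return $b/m(b)$ and stop.
4. Test every $q_k$. If those which pass have total mass at least $S/2$, let $b$ be the vector in Theorem 2.3(a), return $b/m(b)$ and stop. Otherwise some test has returned a long point, and we make a coarse move.

Proof of Theorem 2.1 :
A point returned in Step 3 is an H center by Theorem 2.3(b), Theorem 2.2 and Lemma 2.1. In Step 4 the vector $b$ dominates $C$, and

$$m(b)\le N+E-\frac{\tau S}2\le N .$$

So this step also returns an H center.

The deterministic algorithm repeats inspections until it stops. An inspection which ends in Step 1 uses $M$ calls and multiplies $\det A$ by at least $1+\tau/(100M)$. By (5) there are $O(n^2\log n)$ of these. Any other inspection uses $O(n^2)$ calls, and it either stops or makes a coarse move. By (5) and Lemma 2.2 there are $O(n\log n)$ of these. The total is $O(n^3\log n)$ calls. The remaining work is rational linear algebra, since norms can be compared through their squares.

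The randomized algorithm repeats the following iteration.

- With probability $1-1/M$, make the fine move at a uniformly random index.
- With probability $1/M$, make an inspection. If it reaches Step 4, carry out that step only with probability $1/M$. Otherwise choose one $q_k$ with probability $m(q_k)/S$, test it, and make a coarse move if it fails.

Whatever the current list is, an iteration uses $O(1)$ calls in expectation, and it never decreases $\det A$.

Call a list *productive* if the deterministic inspection of it would end with a move. If $E>\tau/200$, a random fine move increases $\ln\det A$ in expectation by at least

$$\frac1M\sum_j\ln\Big(1+\frac{2e_j}\kappa\Big)\ge\frac1M\ln(1+2E).$$

For any other productive list, the randomized inspection makes a coarse move with probability at least $1/2$. Thus an iteration at a productive list increases $\ln\det A$ by $\Omega(1/n)$ in expectation. By (5), the expected number of such iterations is $O(n^2\log n)$.

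An iteration at a list which is not productive stops the algorithm with probability at least $1/M^2$. The expected number of these iterations is therefore at most $M^2$. Hence the expected number of calls is $O(n^2\log n)$. □

We do not know whether the exponents in Theorem 2.1 can be lowered.

### 2.3 H Centers from LP

We now consider rational polytopes, and we use the term strongly polynomial as in [8]. For a polytope of lower dimension, an H center is understood within its affine hull. The construction of the first list finds this hull: whenever a function $\ell_k$ vanishes on $C$, we restrict attention to its kernel.

**Theorem 2.4** *(a) Suppose that, for a class of rational polytopes, a vertex maximizing a given rational linear function can be found in strongly polynomial time. Then an H center can be found in strongly polynomial time. In particular, this holds for the convex hull of a given list of rational points.*

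*(b) Consider the problem of finding an H center of a bounded set given by rational linear inequalities, or reporting that the set is empty. It has a strongly polynomial algorithm if and only if linear programming has one.*

Proof :
Run the deterministic algorithm with calls that return vertices. Every member of every list is then a vertex, so its encoding length is polynomially bounded, independently of the number of moves already made. All other numbers in an inspection are obtained from vertices by a bounded number of successive stages of matrix sums, products and inversions. These can be done in strongly polynomial time [8], and the results have polynomial length. For a list of points, each call is answered by scanning the list, and the same argument applies. This proves (a).

A strongly polynomial algorithm for linear programming decides whether the set is empty. It also finds an optimal vertex, by maximizing the coordinates in turn over the optimal face. So (a) gives one direction of (b).

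Conversely, an H center is a feasible point. Linear programming reduces in strongly polynomial time to finding a feasible point of a bounded system or reporting that there is none [6, Lemmas 9 and 10]. □

Part (a) needs no list of facets or vertices. It applies, for example, to matching polytopes and to polytopes of flows with finite rational capacities.

### 2.4 Smaller Ratios Cannot Be Reached

Suppose we are told that $C$ has an $s$-center, and we wish to find one. For $s\ge n$, Theorem 2.1 applies. For $s=1$ the body is symmetric, and $2n$ calls find the midpoint of the range of each coordinate. These are the only ratios for which a bounded number of calls is enough. In this section we work in $\Re^n$ with its usual norm.

**Theorem 2.5** *Let $1<s<n$ and let $T$ be a positive integer. No deterministic algorithm which makes at most $T$ calls finds an $s$-center of every convex body in $\Re^n$ that has one.*

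Proof :
Inscribe a regular simplex in the unit sphere. Its vertices have mutual inner products $-1/n>-1/s$, and it contains the ball of radius $1/n$ about $0$. Let $X$ be the union of equal closed spherical caps $X_0,\dots,X_n$ about the vertices. We take the caps so small that:

- $u^tu'\ge-1/s$ for all $u,u'\in X$;
- for each $\xi\in\Re^n$ there is an $i$ such that $\xi^tu\le0$ for all $u\in X_i$.

Let $X_i'$ be the concentric cap of half the angular radius. Choose $\omega>0$ less than the radius of $X_i'$, and so small that $T$ caps of radius $\omega$ cannot cover $X_i'$. Then choose $r\in(1,s)$ so close to $s$ that

$$\beta=\frac sr+\frac{s-r}n$$

satisfies $\beta-1<1-\cos\omega$. Put

$$\delta=\frac{s-r}{n(s+1)},\qquad C=\operatorname{conv}\Big(X\cup-\frac1rX\Big),\qquad C_u=\operatorname{conv}\big(C\cup\{\beta u\}\big)\quad\text{for }u\in X.$$

Condition (1) for $C$ can be written as $(s+1)\xi-x\in sC$. We have $-C\subset rC$ and $(s+1)\delta u\in(s-r)C$. Hence $\delta u$ is an $s$-center of $C$. It is also an $s$-center of $C_u$, because

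$$(s+1)\delta u-\beta u=-\frac sr\,u\in sC .$$

Thus all these bodies are admissible inputs.

On the other hand, $u^tx\ge-1/r$ for all $x\in C_u$. If $\xi$ is any $s$-center of $C_u$, condition (1) at the point $\beta u$ gives $(s+1)u^t\xi-\beta\ge-s/r$. That is,

$$u^t\xi\ge\delta>0. \tag{9}$$

Run the algorithm on $C$, and let $\xi$ be its output. Choose $i$ such that $\xi^tu\le0$ on $X_i$. Then choose $u\in X_i'$ at an angle greater than $\omega$ from each of the submitted directions.

Let $g$ be one of these directions, with $\|g\|=1$. Turning $u$ towards $g$ through the angle $\omega$ gives a point $u'\in X_i$ with

$$g^tu'\ge g^tu+1-\cos\omega>g^t(\beta u).$$

So $g$ has the same maximizers over $C_u$ as over $C$. With the same answers to its calls, the algorithm returns $\xi$ for $C_u$ as well. By (9), this point is not an $s$-center of $C_u$. □

## References

[1] Awerbuch, B. and Kleinberg, R. (2008) *Online Linear Optimization and Adaptive Routing*, Journal of Computer and System Sciences 74, pages 97-114.

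[2] Barnes, E.R. and Moretti, A.C. (2000) *Some Results on Centers of Polytopes*, manuscript dated November 6, 2000.

[3] Belloni, A. and Freund, R.M. (2008) *On the Symmetry Function of a Convex Set*, Mathematical Programming 111, pages 57-93.

[4] Betke, U. and Henk, M. (1993) *Approximating the Volume of Convex Bodies*, Discrete and Computational Geometry 10, pages 15-21.

[5] Brandenberg, R. and König, S. (2013) *Sharpening Geometric Inequalities Using Computable Symmetry Measures*, arXiv:1310.4368.

[6] De Loera, J., Haddock, J. and Rademacher, L. (2017) *The Minimum Euclidean-Norm Point on a Convex Polytope: Wolfe's Combinatorial Algorithm is Exponential*, arXiv:1710.02608.

[7] Fedorov, V.V. (1972) *Theory of Optimal Experiments*, Academic Press.

[8] Grötschel, M., Lovász, L. and Schrijver, A. (1988) *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag.

[9] Grünbaum, B. (1963) *Measures of Symmetry for Convex Sets*, in V. Klee, ed., *Convexity*, Proceedings of Symposia in Pure Mathematics 7, American Mathematical Society.

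[10] Khachiyan, L.G. (1996) *Rounding of Polytopes in the Real Number Model of Computation*, Mathematics of Operations Research 21, pages 307-320.

[11] Lenstra, H.W. (1983) *Integer Programming with a Fixed Number of Variables*, Mathematics of Operations Research 8, pages 538-548.

[12] Madan, V., Singh, M., Tantipongpipat, U. and Xie, W. (2019) *Combinatorial Algorithms for Optimal Design*, Proceedings of the 32nd Conference on Learning Theory.

[13] Rademacher, L. (2007) *Approximating the Centroid is Hard*, Proceedings of the 23rd Symposium on Computational Geometry, pages 302-305.

[14] Schneider, R. (2009) *Stability for Some Extremal Properties of the Simplex*, Journal of Geometry 96, pages 135-148.
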